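# A Linear Law for the Cumulative Deviation of Decentralized ADMM with Unreliable Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that run decentralized ADMM can watch for unreliable neighbors by adding up their disagreements over time. Such a test needs a bound on the disagreement that a given amount of error can produce. Without strong convexity, the standard bound grows like the square root of the number of iterations. We prove that, for smooth convex costs and arbitrary errors, the cumulative deviation is at most $C\sqrt\kappa$ times the sum of the initial distance and the cumulative error. Here $C$ is an absolute constant and $\kappa$ is an explicit parameter that involves no strong convexity. The bound holds on every connected network and for every penalty, and it is independent of the dimension and the horizon. The factor $\sqrt\kappa$ is optimal, and no weaker modulus of continuity can replace Lipschitz continuity of the gradient. In finite dimension, the length of the whole trajectory also obeys a linear bound. The method extends to inexact Douglas–Rachford splitting. Finally, we show that the constant threshold of the ROAD algorithm does not exist for general convex costs, and we supply a valid one for smooth costs.

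## 1 Introduction

In decentralized learning, $D$ agents connected by a network cooperate to solve

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^D f_i(x),\tag{1}$$

where only agent $i$ knows the convex cost $f_i$. The alternating direction method of multipliers (ADMM) is a standard solver for this problem. Li, Kailkhura, Goldhahn, Ray and Varshney [1] studied ADMM when some agents add arbitrary errors to the values they broadcast. Their defense, ROAD, accumulates the disagreement on each link and raises an alarm when the sum exceeds a constant.

This defense rests on a basic question: how much total disagreement can a given total error cause? The question is nontrivial even without errors. Lemma 8 of [1] asserts that the error-free total is bounded for general convex costs. Its proof uses a single vector $y$ with $y^Tx\ge\|x\|$ for all $x$, and no such vector exists. The argument controls the norm of the summed disagreements, whereas the test sums their norms. We show that the assertion is false in general. For smooth costs it is true, and it extends to arbitrary errors with a sharp linear bound.

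**Related work.** For smooth and strongly convex costs, ADMM contracts [2], so the effect of each error decays geometrically. Errors in this setting are studied in [1, 3], with constants that degenerate as strong convexity vanishes.

For convex costs, summable errors preserve convergence [4], and the residuals are square summable [5, 6]. This gives only an $O(\sqrt T)$ bound on the total disagreement after $T$ steps. For error-free Douglas–Rachford splitting with one smooth term, Davis and Yin [7] obtain $o(1/k)$ residuals, and Liu and Hu [8] obtain sharp objective bounds. Both results restrict the step size, and neither rate implies summability.

Finite length of trajectories is known under the Kurdyka–Łojasiewicz property with a small step size [9]. It is also known for exact gradient and proximal methods, through self-contracted curves [10–12], with constants that must depend on the dimension [13]. Other defenses use total variation penalties [14], robust aggregation [15] or statistical identification [16].

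**Contributions.** We determine, up to an absolute constant, the worst-case gain from cumulative error to cumulative deviation (Theorems 1 and 2). We bound the length of the perturbed trajectory (Theorem 3) and extend the upper bounds to Douglas–Rachford splitting with any step size (Theorem 4). We then show that smoothness is necessary (Theorem 5) and derive the consequences for ROAD (Theorem 6).

The main tool is a stability estimate for the *deceleration* of a trajectory (Lemma 4). It is a two-trajectory version of the smoothing effect of Brézis [17]. We iterate it across time scales in the manner of Campanato's method from elliptic regularity [18].

## 2 Problem Formulation

### 2.1 Decentralized Learning with ADMM

The network is a connected undirected graph on $D\ge2$ agents. Agent $i$ has neighbor set $\mathcal N_i$, degree $d_i$ and a local copy $x_i\in\mathbb R^N$. We stack the copies in $x\in\mathbb R^{DN}$ and write $f(x)=\sum_i f_i(x_i)$.

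Let $W$, $L_-$ and $L_+$ be the degree matrix, the Laplacian and the signless Laplacian, each tensored with $I_N$. Put

$$Q=(L_-/2)^{1/2},\qquad P=(L_+/2)^{1/2}.$$

Then $P^2+Q^2=W$, and $\|Qx\|^2=\frac12\sum_{\{i,j\}}\|x_i-x_j\|^2$, where the sum runs over links. We write $\|x\|_W^2=x^TWx$. The symbols $\sigma_{\min}$ and $\sigma_{\max}$ denote the smallest nonzero eigenvalue and the largest eigenvalue.

### 2.2 Decentralized ADMM with Unreliable Agents

We use the model of [1]. The agents compute $x^k$ and broadcast $z^k=x^k+e^k$, where $e_i^k=0$ for reliable agents. With penalty $c>0$ and $z^0=\alpha^0=0$, the updates are

$$\nabla f(x^{k+1})+\alpha^k+2cWx^{k+1}=cL_+z^k,\qquad \alpha^{k+1}=\alpha^k+cL_-z^{k+1}.\tag{2}$$

The errors are arbitrary and may depend on the whole history. The *cumulative deviation* and the *cumulative error* are

$$Z(T)=\sum_{k=1}^T\|Qz^k\|,\qquad \mathcal E(T)=\sum_{k=1}^T\|e^k\|_W .$$

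### 2.3 Problem Assumptions

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient, and (1) has a minimizer.

Let $x^*$ stack $D$ copies of a minimizer, and let $r^*\in\operatorname{range}Q$ solve $\nabla f(x^*)+2cQr^*=0$. Define

$$R^2=\|Px^*\|^2+\|r^*\|^2,\qquad \kappa=\frac{L/(2c)+\sigma_{\max}(L_+)}{\sigma_{\min}(L_-)}\ \ge1 .$$

Thus $R$ is the initial primal–dual distance. If $\|x^*\|\le V_1$ and $\|\nabla f(x^*)\|\le V_2$, then

$$R^2\le \bar R^2:=\frac{\sigma_{\max}(L_+)V_1^2}{2}+\frac{V_2^2}{2c^2\sigma_{\min}(L_-)} .$$

Throughout, $C$ is an absolute constant and $C_n$ depends only on $n$. Their values may change from line to line, and we do not optimize them.

## 3 Convergence Analysis

All proofs are in the supplementary materials.

### 3.1 Smooth Convex Case

**Theorem 1.** *Under Assumption 1, for every $c>0$, every error sequence and every $T$,*

$$Z(T)\le C\sqrt\kappa\,\big(R+\mathcal E(T)\big).$$

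In particular, summable errors produce summable disagreements, even when the iterates approach the minimizer arbitrarily slowly.

For quadratic costs one could add up the responses to individual errors. For general costs this is not possible, and the usual energy estimate is too weak. If the iterates move at speed $g$, an error of size $\varepsilon\ll g$ changes the squared speed by about $g\varepsilon$. Taking a square root then loses linearity in $\varepsilon$. Lemma 4 shows that this cross term does not affect the later deceleration.

**Theorem 2.** *Let the network be vertex-transitive, and let $c,L>0$. There are a dimension $N$, quadratic costs satisfying Assumption 1 with $R=0$, and an error sequence such that $Z(T)\to\infty$ and*

$$Z(T)\ge\tfrac19\sqrt\kappa\;\mathcal E(T)\qquad\text{for all large }T.$$

**Remark 1.** On cycles, tori, hypercubes and complete graphs, the worst-case gain is therefore $\Theta(\sqrt\kappa)$ for all $L$ and $c$. Li et al. suggested that better connectivity may reduce resilience. For the cumulative deviation the effect is the reverse, since a larger normalized spectral gap lowers the gain.

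The deviation measures how the agents move relative to one another. Their common motion can also be bounded.

**Theorem 3.** *Under Assumption 1, for every $c>0$, every error sequence and every $T$,*

$$\sum_{k=1}^T\|x^{k+1}-x^k\|_W\le\big(C_{DN}+C\sqrt\kappa\big)\big(R+\mathcal E(T)\big).$$

So the summable errors allowed in [4] preserve finite length as well as convergence.

### 3.2 Composite Case

Let $\varphi$ be convex with an $L$-Lipschitz gradient on a Hilbert space, and let $g$ be proper, closed and convex. For $\gamma>0$, the inexact Douglas–Rachford iteration is

$$x^k=\operatorname{prox}_{\gamma\varphi}(w^k),\qquad v^k=\operatorname{prox}_{\gamma g}(2x^k-w^k)-x^k,\qquad w^{k+1}=w^k+v^k+\varepsilon^{k+1}.\tag{3}$$

**Theorem 4.** *Suppose the exact iteration has a fixed point $w^*$. Put $\kappa=1+\gamma L$ and $B=\|w^0-w^*\|+\sum_{k=1}^T\|\varepsilon^k\|$. Then*

$$\gamma\sum_{k<T}\|\nabla\varphi(x^{k+1})-\nabla\varphi(x^k)\|\le C\kappa B,\qquad \sum_{k<T}\|v^{k+1}-v^k\|\le C\sqrt\kappa\,B .$$

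*In dimension $n<\infty$, we also have $\sum_{k<T}\|w^{k+1}-w^k\|\le(C_n+C\sqrt\kappa)B$.*

The case $\varphi=0$ covers the inexact proximal point method for an arbitrary closed convex function that has a minimizer.

### 3.3 Convex Case without a Lipschitz Gradient

**Theorem 5.** *Take two agents, $N=2$ and $c=1/2$. In each of the following cases there are convex, continuously differentiable costs with bounded gradients, for which (1) has a minimizer and $Z(\infty)=\infty$.*

1. *There are no errors.*
2. *The gradients have a prescribed modulus of continuity $\omega$, and $\mathcal E(\infty)$ is as small as we wish. Here $\omega$ is any continuous, concave, increasing function with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\to0$.*

Other penalties are obtained by scaling the costs. Part 1 refutes Lemma 8 of [1]: every finite threshold eventually flags a reliable neighbor. Part 2 shows that Theorem 1 fails under every modulus weaker than the Lipschitz one.

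## 4 A Valid Threshold for ROAD

In the ROAD test, agent $i$ compares its computed value with the value received from each neighbor $j$:

$$Z_{ij}(k)=\sum_{t=1}^k\|x_i^t-z_j^t\| .$$

It raises an alarm when $Z_{ij}(k)>U$. Until the first alarm, the iterates are those of (2). We assume that every agent runs this test correctly. The analysis in [1] likewise applies the threshold to both computed and broadcast values.

**Theorem 6.** *Let Assumption 1 hold, and let every unreliable agent have a reliable neighbor. Fix a tolerance $\mathcal E_0\ge0$, and set $U=C\sqrt\kappa(\bar R+\mathcal E_0)$ with a sufficiently large absolute constant $C$.*

1. *If $\mathcal E(T)\le\mathcal E_0$, no alarm is raised by time $T$.*
2. *If no alarm is raised by time $T$, then $\mathcal E(T)\le\bar{\mathcal E}:=2U\sum_{j\text{ unreliable}}\sqrt{d_j}$, and $\hat x_T=\frac1T\sum_{k=1}^Tx^k$ satisfies*
$$|f(\hat x_T)-f(x^*)|\le\frac{4c(R+\bar{\mathcal E})^2}{T},\qquad \|Q\hat x_T\|\le\frac{2(R+\bar{\mathcal E})}{T}.$$
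3. *If no alarm is ever raised, all agents converge along paths of finite length to a common exact minimizer of (1).*

Part 1 is the guarantee that was missing. It shows that an alarm is evidence of real errors.

**Remark 2.** The theorem concerns detection. It does not say that an alarm identifies the faulty agent, and it makes no claim about the iterates after an alarm. Correct monitoring is also essential. An agent that runs the entire protocol with a different admissible cost cannot be distinguished from a reliable agent.

## 5 Conclusion

For smooth convex costs, the cumulative deviation of decentralized ADMM is at most linear in the cumulative error, with optimal gain $\Theta(\sqrt\kappa)$ and no dependence on dimension or time. This justifies a constant threshold on cumulative disagreement. Without smoothness, such a test can fail even when every agent is reliable. We do not know whether the factor $\kappa$ in the first bound of Theorem 4 can be lowered to $\sqrt\kappa$.

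---

# Supplementary Materials

We use two standard facts [20]. First, a convex function $F$ with a $K$-Lipschitz gradient satisfies

$$F(x)\ge F(x')+\langle\nabla F(x'),x-x'\rangle+\tfrac1{2K}\|\nabla F(x)-\nabla F(x')\|^2 .\tag{4}$$

Second, in finite dimension the iterates of a firmly nonexpansive map converge to a fixed point whenever one exists.

We begin by writing both algorithms as

$$w^{k+1}=\Gamma w^k+\varepsilon^{k+1}.\tag{5}$$

To a state $w$ we attach the velocity $v=\Gamma w-w$, a multiplier $\rho$ and a value $\Phi$.

*Decentralized ADMM.* Put $F=f/(2c)$ and $K=L/(2c)$. For $w=(a,r)\in\mathbb R^{DN}\times\operatorname{range}Q$, let $x$ minimize $F(x)+\frac12\|Px-a\|^2+\frac12\|Qx+r\|^2$. Define

$$\rho=r+Qx,\qquad \Gamma w=(Px,\rho),\qquad \Phi=F(x)+\langle\rho,Qx\rangle .$$

Then $v=(v_{\rm p},v_{\rm d})=(Px-a,Qx)$, and we identify $\rho$ with $(0,\rho)$. The optimality condition is

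$$\nabla F(x)+Q\rho+Pv_{\rm p}=0.\tag{6}$$

Let $r^k=\sum_{t\le k}Qz^t$, so that $\alpha^k=2cQr^k$. Then (2) is (5) with $w^k=(Pz^k,r^k)$, $x^{k+1}=x(w^k)$ and $\varepsilon^k=(Pe^k,Qe^k)$. Note that $\|\varepsilon^k\|=\|e^k\|_W$. The point $w^*=(Px^*,r^*)$ is fixed, $w^0=0$, and $\|w^*\|=R$.

*Douglas–Rachford splitting.* Put $F=\gamma\varphi$, $K=\gamma L$, $x=\operatorname{prox}_F(w)$, $\rho=w-x=\nabla F(x)$ and $y=\operatorname{prox}_{\gamma g}(x-\rho)$. Then $\Gamma w=y+\rho$ and $v=y-x$. Define $\Phi=F(x)+\gamma g(y)+\langle\rho,v\rangle$.

Primes refer to a second state $w'$, and $\delta$ denotes a difference, as in $\delta v=v-v'$. Let

$$\Delta(w,w')=\|w-w'\|^2-\|\Gamma w-\Gamma w'\|^2=\|\delta v\|^2-2\langle\delta v,\Gamma w-\Gamma w'\rangle .$$

**Lemma 1.** *In both settings, with the corresponding $\kappa\ge1$ and with $\Delta=\Delta(w,w')$,*

$$\|\delta v\|^2\le\Delta,\qquad\|\delta\rho\|^2\le\kappa\Delta,\qquad -\tfrac12\Delta\le\langle\delta v,\Gamma w-\Gamma w'\rangle\le0,\tag{7}$$

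$$\Phi-\Phi'\ge\langle v',\Gamma w'-\Gamma w\rangle+\langle\delta\rho,v+v'\rangle,\tag{8}$$

$$\Phi-\Phi'\ge\langle v',\Gamma w'-\Gamma w\rangle-2\kappa(\|v\|^2+\|v'\|^2).\tag{9}$$

*Proof.* Let $u=\nabla F(x)$. We first prove that

$$\frac{\|\delta\rho\|^2}{\kappa}\le\|\delta v\|^2+\frac2K\|\delta u\|^2\le\Delta,\tag{10}$$

and that (8) holds with the extra term $\|\delta u\|^2/(2K)$ on the right.

For ADMM, (6) gives $\langle\delta u,\delta x\rangle=-\langle\delta v,\Gamma w-\Gamma w'\rangle$. By (4), $\langle\delta u,\delta x\rangle\ge\|\delta u\|^2/K$, which proves the right half of (10). Since $\delta\rho\in\operatorname{range}Q$, (6) also gives $\sigma_{\min}(Q)\|\delta\rho\|\le\|\delta u\|+\|P\|\|\delta v\|$. The left half follows by Cauchy–Schwarz, because $\kappa=(K/2+\|P\|^2)/\sigma_{\min}(Q)^2$. Finally, (4) and (6) give

$$\Phi-\Phi'\ge\langle\delta\rho,v_{\rm d}\rangle+\langle v'_{\rm p},Px'-Px\rangle+\tfrac1{2K}\|\delta u\|^2,$$

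which is the strengthened form of (8).

For splitting, $q=-\rho-v$ is a subgradient of $\gamma g$ at $y$. Expanding gives $\Delta=\|\delta v\|^2+2\langle\delta\rho,\delta x\rangle+2\langle\delta q,\delta y\rangle$, which implies (10). Adding (4) to the subgradient inequality for $\gamma g$ gives

$$\Phi-\Phi'\ge\langle\delta\rho,v\rangle+\langle v',y'-y\rangle+\tfrac1{2K}\|\delta u\|^2 .$$

Substituting $y=\Gamma w-\rho$ gives the strengthened form of (8).

Now (7) follows from (10) and the formula for $\Delta$. For (9), use $\|\delta u\|^2/(2K)\ge\|\delta\rho\|^2/(4\kappa)-\|\delta v\|^2/4$, the bound $\langle\delta\rho,v+v'\rangle+\|\delta\rho\|^2/(4\kappa)\ge-\kappa\|v+v'\|^2$, and the parallelogram law. ∎

Along the error-free orbit of $w$, a subscript $k$ denotes evaluation at $\Gamma^kw$. From now on we write $y_k=\Gamma^{k+1}w$, so that $y_k-y_{k-1}=v_k$. The *deceleration* between times $i\le j$ is

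$$\mu(w;i,j)=\|v_i\|^2-\|v_j\|^2=\sum_{k=i}^{j-1}\Delta(\Gamma^kw,\Gamma^{k+1}w).$$

By (7), $\|v_k\|$ is nonincreasing, and

$$\sum_{k=i}^{j-1}\|v_{k+1}-v_k\|^2\le\mu(w;i,j),\qquad\sum_{k=i}^{j-1}\|\rho_{k+1}-\rho_k\|^2\le\kappa\,\mu(w;i,j).\tag{11}$$

The next lemma rewrites (8) relative to a reference velocity.

**Lemma 2.** *Fix a vector $\bar v$. For each state put*

$$p=v-\bar v,\qquad h=\|v\|^2-\|\bar v\|^2,\qquad \Psi=\Phi-2\langle\rho,\bar v\rangle+\langle\bar v,\Gamma w\rangle .$$

*Then any two states satisfy*

$$\Psi-\Psi'\ge\langle p',\Gamma w'-\Gamma w\rangle-\|\delta\rho\|\,\|p+p'\|.\tag{12}$$

*Along any orbit, for $k\le l$,*

$$\Psi_k-\Psi_l\ge\sum_{j=k+1}^l\Big(\tfrac14\|p_j\|^2+\tfrac12h_j\Big)-5\kappa(h_k-h_l).\tag{13}$$

*Proof.* Substituting $v=p+\bar v$ in (8) gives (12). Apply (12) to the times $j-1$ and $j$. The inner product is $\langle p_j,v_j\rangle=\frac12(\|p_j\|^2+h_j)$. With $b=h_{j-1}-h_j$, (11) bounds the last term by

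$$\sqrt{\kappa b}\,\big(2\|p_j\|+\sqrt b\big)\le\tfrac14\|p_j\|^2+5\kappa b .$$

Summing over $j$ proves (13). ∎

An orbit that hardly decelerates is nearly straight.

**Lemma 3.** *For every integer $m\ge\kappa$,*

$$\sum_{j=1}^{8m}\|v_j-v_0\|^2\le Cm\,\mu(w;0,16m).$$

*Proof.* Put $n=16m$ and $\mu=\mu(w;0,n)$, and take $\bar v=v_0$. Then $p_0=0$, and $-\mu\le h_j\le0$ for $j\le n$. By (11),

$$\|\rho_l-\rho_0\|\le4\sqrt{m\kappa\mu}\le 4m\sqrt\mu\qquad(l\le n).\tag{14}$$

Inequality (12) gives $\Psi_0-\Psi_l\le\|\rho_l-\rho_0\|\|p_l\|$. Combining this with (13), we obtain

$$\sum_{j=1}^l\|p_j\|^2\le16m\sqrt\mu\,\|p_l\|+52m\mu .$$

Multiply by $n+1-l$ and sum over $1\le l\le n$. With $A=\sum_{j=1}^n(n+1-j)^2\|p_j\|^2$, Cauchy–Schwarz gives

$$A/2\le16m\sqrt{\mu nA}+52mn^2\mu .$$

Hence $A\le Cm^3\mu$. The weights in $A$ are at least $(8m)^2$ for $j\le8m$, which proves the claim. ∎

We can now prove the main estimate. The speed of the orbits does not appear in it.

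**Lemma 4.** *For every integer $m\ge\kappa$ and all states $w,w'$,*

$$\mu(w';4m,6m)\le C\Big(\mu(w;0,16m)+\frac{\kappa\|w-w'\|^2}{m^2}\Big).$$

*Proof.* Put $\mu=\mu(w;0,16m)$, $\epsilon=\|w-w'\|$ and $\eta^2=\mu+\kappa\epsilon^2/m^2$. Since $m\ge\kappa\ge1$,

$$\epsilon\le m\eta,\qquad \mu+\epsilon^2/m\le(m/\kappa)\eta^2 .$$

We use Lemma 2 on both orbits with the same reference $\bar v=v_0$. It suffices to prove $h'_{6m}\ge-C\eta^2$ and $h'_{4m}\le C\eta^2$.

*Step 1: good times.* Nonexpansiveness gives $\|y_j'-y_j\|\le\epsilon$. With Lemma 3, this yields

$$\|y'_j-y_i-(j-i)v_0\|\le Cm\eta\qquad(0\le i,j\le8m).\tag{15}$$

Let $\Delta_j=\Delta(\Gamma^jw,\Gamma^jw')$. These numbers are nonnegative and have sum at most $\epsilon^2$. By Lemma 3 and Markov's inequality, any $m$ consecutive times in $[1,8m]$ contain a *good* time $j$, at which $\|p_j\|^2\le C\mu$ and $\Delta_j\le3\epsilon^2/m$. At a good time, (7) gives

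$$\|p_j\|\le C\eta,\qquad\|p_j'\|^2\le C\frac m\kappa\eta^2,\qquad\|\rho'_j-\rho_j\|^2\le3m\eta^2,\qquad\Delta_j\le3m\eta^2.\tag{16}$$

Choose good times $k\in(m,2m]$, $l\in(3m,4m]$ and $i\in(7m,8m]$.

*Step 2: two consequences of monotonicity.* Take any two states $w^{(1)},w^{(2)}$, and let $b$ be a positive multiple of $\Gamma w^{(1)}-\Gamma w^{(2)}$. By (7), $\langle v^{(1)}-v^{(2)},b\rangle\le0$, so

$$\|v^{(1)}\|^2-\|v^{(2)}\|^2\le\|v^{(1)}-b\|^2 .\tag{17}$$

Apply this to $\Gamma^iw$ and $\Gamma^{6m}w'$, with $b=(y_i-y'_{6m})/(i-6m)$. By (15), $\|b-v_0\|\le C\eta$. Hence $h_i-h'_{6m}\le(\|p_i\|+C\eta)^2$. Since $h_i\ge-\mu$,

$$h'_{6m}\ge-C\eta^2 .\tag{18}$$

Next apply (17) to $\Gamma^kw'$ and $w$, with $b=(y'_k-y_0)/k$. This gives $h'_k\le(\|p_k'\|+C\eta)^2\le C(m/\kappa)\eta^2$. Since $h'_l\ge h'_{6m}$,

$$\kappa(h'_k-h'_l)\le Cm\eta^2 .\tag{19}$$

*Step 3: the energy drop on the second orbit.* We bound $\Psi'_k-\Psi'_l$ by passing through the first orbit. By (7),

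$$\langle p'_k,y'_k-y_k\rangle=\langle p_k,y'_k-y_k\rangle+\langle v'_k-v_k,y'_k-y_k\rangle\ge-\|p_k\|\epsilon-\tfrac12\Delta_k .$$

Thus (12) and (16) give

$$\Psi'_k-\Psi_k\le\|p_k\|\epsilon+\tfrac12\Delta_k+\|\rho'_k-\rho_k\|\|p_k+p'_k\|\le Cm\eta^2 .$$

On the first orbit, (13) gives

$$\Psi_k-\Psi_0\le\tfrac12k\mu+5\kappa\mu\le6m\eta^2 .$$

Since $p_0=0$, inequalities (12), (14) and (16) give

$$\Psi_0-\Psi'_l\le\|\rho'_l-\rho_0\|\|p'_l\|\le C\sqrt{m\kappa}\,\eta\cdot\sqrt{m/\kappa}\,\eta=Cm\eta^2 .$$

Adding these three bounds yields $\Psi'_k-\Psi'_l\le Cm\eta^2$.

Finally, apply (13) to the second orbit. Since $h'_j$ is nonincreasing, (19) gives

$$\tfrac12(l-k)h'_l\le\Psi'_k-\Psi'_l+5\kappa(h'_k-h'_l)\le Cm\eta^2 .$$

As $l-k\ge m$, we get $h'_{4m}\le h'_l\le C\eta^2$. Together with (18), this proves the lemma. ∎

Now fix a horizon $T$ in (5), and set $\varepsilon^k=0$ for $k>T$. Put $\mathcal E=\sum_k\|\varepsilon^k\|$ and $B=\|w^0-w^*\|+\mathcal E$. Nonexpansiveness gives

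$$\|w^k-w^*\|\le B,\qquad\|w^t-\Gamma^{t-s}w^s\|\le\sum_{s<k\le t}\|\varepsilon^k\|.\tag{20}$$

Let $I_m$ be the set of multiples of $m$ in $[0,T]$, and define

$$X_m(w)=m\sqrt{\mu(w;4m,6m)},\qquad S_m=\sum_{t\in I_m}X_m(w^t).$$

**Lemma 5.** *For every integer $m\ge\kappa$, we have $S_m\le C\sqrt\kappa\,B$.*

*Proof.* Lemma 4 with $w=w^*$ gives $X_m(w^t)\le C\sqrt\kappa B$ for all $t$. This settles the case $m>T$.

Let $\Lambda\ge16$ be an integer, and put $M=\Lambda m$. The times $t\in I_m$ with $t<4M$ contribute at most $C\Lambda\sqrt\kappa B$ to $S_m$.

For each remaining $t$, choose $s\in I_M$ with $4M\le t-s<5M$. Put $\mathcal E_s=\sum_{s<k\le s+5M}\|\varepsilon^k\|$. Lemma 4 with $w=\Gamma^{t-s}w^s$ and $w'=w^t$, together with (20), gives

$$X_m(w^t)\le Cm\sqrt{\mu(w^s;\,t-s,\,t-s+16m)}+C\sqrt\kappa\,\mathcal E_s .$$

For a fixed $s$ there are at most $\Lambda$ such $t$. Their intervals $[t-s,t-s+16m)$ lie in $[4M,6M)$ and cover each point at most 16 times. By Cauchy–Schwarz, the first terms therefore sum to at most

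$$Cm\sqrt{16\Lambda\,\mu(w^s;4M,6M)}=4C\Lambda^{-1/2}X_M(w^s).$$

Also $\sum_{s\in I_M}\mathcal E_s\le5\mathcal E$. Hence

$$S_m\le C\Lambda^{-1/2}S_{\Lambda m}+C\Lambda\sqrt\kappa\,B,$$

with $C$ independent of $\Lambda$. Fix an absolute $\Lambda$ with $C\Lambda^{-1/2}\le\frac12$. Iterating until the scale exceeds $T$ and summing the geometric series proves the lemma. ∎

**Lemma 6.** *Write $\tilde w_t^k=\Gamma^{k-t}w^t$. For every integer $m\ge1$,*

$$\sum_{k=0}^{4m}\sqrt{\Delta(w^k,w^*)}+\sum_{t\in I_m}\ \sum_{k=t+4m}^{t+5m}\sqrt{\Delta(w^k,\tilde w^k_t)}\le C\sqrt m\,B .$$

*Proof.* Put $\mathcal E_t=\sum_{t<k\le t+6m}\|\varepsilon^k\|$. By (20), for $t\le k\le t+5m$,

$$\|w^{k+1}-\tilde w_t^{k+1}\|^2\le\|w^k-\tilde w^k_t\|^2-\Delta(w^k,\tilde w_t^k)+2\mathcal E_t\|\varepsilon^{k+1}\|.$$

Summing over these $k$ gives $\sum_k\Delta(w^k,\tilde w^k_t)\le2\mathcal E_t^2$. In the same way, $\sum_k\Delta(w^k,w^*)\le2B^2$. Now apply Cauchy–Schwarz and use $\sum_{t\in I_m}\mathcal E_t\le6\mathcal E$. ∎

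## A Proof of Theorem 1

Take $m=\lceil\kappa\rceil$. Here $B=R+\mathcal E(T)$ and $Qx^{k+1}=v_{\rm d}(w^k)$. On an error-free orbit, $v_{\rm d}$ at time $k$ equals $\rho_k-\rho_{k-1}$. So (11) gives

$$\sum_{k=t+4m+1}^{t+5m}\|v_{\rm d}(\tilde w^k_t)\|\le\sqrt{m\kappa\,\mu(w^t;4m,5m)}\le X_m(w^t).$$

By (7), $\|v_{\rm d}(w^k)-v_{\rm d}(\tilde w_t^k)\|\le\sqrt{\Delta(w^k,\tilde w^k_t)}$. For $k\le4m$ we use instead $\|v_{\rm d}(w^k)\|\le\sqrt{\Delta(w^k,w^*)}$. Lemmas 5 and 6 now give

$$\sum_{k=1}^T\|Qx^k\|\le S_m+C\sqrt m\,B\le C\sqrt\kappa\,B .\tag{21}$$

Since $\|Qz^k\|\le\|Qx^k\|+\|e^k\|_W$, the theorem follows. ∎

## B Proof of Theorem 2

Let $d$ be the common degree. Put $\lambda=\sigma_{\min}(L_-)/(2d)\in(0,1]$ and $\ell=L/(4cd)$, so that $\kappa=(1+\ell)/\lambda$.

Arrange an orthonormal basis of the Laplacian eigenspace for $2d\lambda$ as the columns of a matrix. The projector onto this eigenspace commutes with all automorphisms, so the rows have equal norms. Rescale the matrix so that its rows $b_i$ are unit vectors.

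Any broadcast sequence can be realized by setting $e^k=z^k-x^k$. Equation (2) then gives

$$\nabla F(z^k)-\nabla F(x^k)+d\,e^k=\nabla F(z^k)+Qr^k+P^2(z^k-z^{k-1})=:d\,\xi^k .$$

By monotonicity of the local gradients, $\|e_i^k\|\le\|\xi_i^k\|$.

For $\beta\in(0,1]$, choose $\vartheta\in(0,\pi)$ with $2\sin(\vartheta/2)=\beta$. Put

$$\tau_k=\sin k\vartheta,\qquad t_k=\tau_k-\tau_{k-1}=\beta\cos\big((k-\tfrac12)\vartheta\big).$$

Then $t_k-t_{k-1}=-\beta^2\tau_{k-1}$. For $k\ge1$ we broadcast $z_i^k=(s_k,t_kb_i)$, with scalars $s_k$ chosen below. This gives $(Qr^k)_i=(0,d\lambda\tau_kb_i)$ and $\|Qz^k\|=\sqrt{\lambda dD}\,|t_k|$. Since $|\cos|\ge\cos^2$,

$$\liminf_{T\to\infty} Z(T)/T\ge\tfrac12\beta\sqrt{\lambda dD}.\tag{22}$$

*Case $\ell<1$.* Take $f=0$, $s_k=0$ and $\beta=\sqrt\lambda$. For $k\ge2$,

$$\|\xi_i^k\|=|\lambda t_k+\lambda^2\tau_{k-1}|\le2\lambda\beta .$$

Thus $\|e^k\|_W\le2\lambda\beta\sqrt{dD}$. By (22), $\liminf Z/\mathcal E\ge1/(4\sqrt\lambda)>\sqrt\kappa/9$.

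*Case $\ell\ge1$.* Put $\theta=\ell^{-1/2}$ and $f_i(s,y)=cd\ell\,\|y-\theta sb_i\|^2$. This cost is convex, and its gradient has Lipschitz constant $2cd\ell(1+\theta^2)\le L$. Choose

$$\beta^2=\frac{\lambda\theta^2}{1+(1-\lambda)\theta^2},\qquad a_k=-\lambda t_k-\frac{\beta^2}{\theta^2}\tau_{k-1},\qquad s_k=\frac{t_k-a_k/\ell}{\theta}.$$

For $k\ge2$, the second block of $\xi_i^k$ is

$$\big(a_k+\lambda\tau_k+(1-\lambda)(t_k-t_{k-1})\big)b_i=0 .$$

The first block is

$$-\theta a_k+s_k-s_{k-1}=\theta\lambda t_k-\theta(a_k-a_{k-1}).$$

Since $|a_k-a_{k-1}|\le2\lambda\beta$, we get $\|e^k\|_W\le3\theta\lambda\beta\sqrt{dD}$. By (22), $\liminf Z/\mathcal E\ge\frac16\sqrt{\ell/\lambda}>\sqrt\kappa/9$.

In both cases the origin minimizes every $f_i$, so $R=0$. ∎

## C Proof of Theorem 3

We prove, in both settings of Lemma 1 and for a state space of dimension $n<\infty$, that

$$\sum_{k<T}\|v(w^k)\|\le(C_n+C\sqrt\kappa)B .\tag{23}$$

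This implies the theorem. Indeed, $n\le2DN$, and $\|\delta x\|_W^2\le\|\Gamma w-\Gamma w'\|^2+\|\delta v\|^2\le\|w-w'\|^2$.

We adapt the mean-width argument of [10, 11]. Let $\Omega(w)$ be the average of $\sup_{k\ge0}\langle\nu,\Gamma^kw\rangle$ over unit vectors $\nu$. Then $\Omega(\Gamma w)\le\Omega(w)$. Nonexpansiveness makes $\Omega$ 1-Lipschitz, which allows it to absorb errors.

*Step 1: approximate self-contraction.* Combine (9) with (13) for $\bar v=0$. For $k\le l$ this gives

$$\langle v_k,y_l-y_k\rangle\ge\Phi_k-\Phi_l-4\kappa\|v_k\|^2\ge\tfrac34\sum_{k<j\le l}\|v_j\|^2-9\kappa\|v_k\|^2 .$$

Also $\|y_{k-1}-y_l\|^2-\|y_k-y_l\|^2\ge2\langle v_k,y_l-y_k\rangle$, where $y_{-1}=w$. For $i\le l$, summing over $0\le k\le i$ yields

$$\|w-y_l\|^2-\|y_i-y_l\|^2\ge\sum_{j=0}^i\big(\tfrac32j-18\kappa\big)\|v_j\|^2\ge-\eta^2,\qquad \eta:=16\kappa\|v_0\| .$$

In terms of $a_i=\Gamma^iw-w$, this says

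$$2\langle a_i,a_l\rangle\ge\|a_i\|^2-\eta^2\qquad(1\le i\le l).\tag{24}$$

*Step 2: motion costs width or speed.* Let $m=\lceil100\kappa\rceil$ and $\mu=\mu(w;0,16m)$. We claim that

$$m\|v_0\|\le C_n\big(\Omega(w)-\Omega(\Gamma^mw)\big)+Cm\sqrt\mu .\tag{25}$$

Lemma 3 gives $\|a_m\|\ge m\|v_0\|-Cm\sqrt\mu$. This proves (25) when $\|a_m\|\le m\|v_0\|/2$.

Otherwise $\|a_m\|>3\eta$. Then (24) with $i=m$ gives $\|a_l\|\ge\|a_m\|/3>\eta$ for all $l\ge m$. By (24) again, the unit vectors $a_l/\|a_l\|$ with $l\ge m$ have pairwise nonnegative inner products.

By Carathéodory's theorem, every point in their closed convex hull has norm at least $2\chi:=(n+1)^{-1/2}$. The direction $\nu_0$ of the point of least norm therefore satisfies $\langle\nu_0,a_l\rangle\ge2\chi\|a_l\|$. On the spherical cap $\|\nu+\nu_0\|\le\chi$, we get $\langle\nu,a_l\rangle\le-\chi\|a_m\|/3$ for all $l\ge m$. Averaging over $\nu$ gives $\Omega(w)-\Omega(\Gamma^mw)\ge\|a_m\|/C_n$, which proves (25).

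*Step 3: summation.* Put $M=8m$. Apply (25) at $w=\Gamma^{4M}w^t$ for $t\in I_M$:

$$M\|v(\Gamma^{4M}w^t)\|\le C_n\big(\Omega(\Gamma^{4M}w^t)-\Omega(\Gamma^{5M}w^t)\big)+CX_M(w^t).$$

By (20),

$$\Omega(\Gamma^{5M}w^t)\ge\Omega(\Gamma^{4M}w^{t+M})-\sum_{t<k\le t+M}\|\varepsilon^k\|.$$

All these values of $\Omega$ lie within $B$ of $\Omega(w^*)$, so the differences sum to at most $3B$. By Lemma 5, the terms $X_M(w^t)$ sum to at most $C\sqrt\kappa B$.

For $t+4M\le k<t+5M$, we have $\|v(w^k)\|\le\|v(\Gamma^{4M}w^t)\|+\sqrt{\Delta(w^k,\tilde w^k_t)}$. For $k<4M$, we have $\|v(w^k)\|\le\sqrt{\Delta(w^k,w^*)}$. Lemma 6 completes the proof of (23). ∎

## D Proof of Theorem 4

Take $m=\lceil\kappa\rceil$. By (11), the total variations of $v$ and of $\rho$ along $\tilde w_t^k$, $t+4m\le k\le t+5m$, are each at most $X_m(w^t)$.

By (7), replacing $\tilde w_t^k$ by $w^k$ changes $v$ by at most $\sqrt{\Delta(w^k,\tilde w_t^k)}$, and changes $\rho$ by at most $\sqrt\kappa$ times this amount. For $k\le4m$ we compare with $w^*$ instead.

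By Lemma 6, the total variations of $v$ and $\rho$ along $w^0,\dots,w^T$ are at most $S_m+C\sqrt mB$ and $S_m+C\sqrt{\kappa m}B$, respectively. Lemma 5 and $\rho=\gamma\nabla\varphi(x)$ give the first two bounds. The third follows from (23). ∎

## E Proof of Theorem 5

Douglas–Rachford splitting spirals slowly for two nearly parallel lines [19]. We nest infinitely many such spirals in one function on the plane.

*The costs.* Choose numbers $\theta_j,r_j\in(0,10^{-3}]$ with $r_{j+1}\le\delta_j/4$, where $\delta_j=\theta_j^4r_j$. Put

$$\psi_j(\xi)=\operatorname{sign}(\xi)\min\{\theta_j^{-2}(|\xi|-\delta_j)_+,\ r_j\},\qquad F(s,t)=\sum_{j\ge1}\int_0^{t-\theta_js}\psi_j .$$

The function $F$ is nonnegative, convex and continuously differentiable, and $F(0)=0$. With $n_j=(-\theta_j,1)$, its gradient is $\nabla F(x)=\sum_j\psi_j(\langle n_j,x\rangle)n_j$, which is bounded.

Let $f_1(s,t)=F(s+1,t)$ and $f_2(s,t)=F(s+1,-t)$. We use errors of the form $e^k_1=e_2^k=(\epsilon_k,0)$. By symmetry, the iterates of (2) have the form

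$$z^k_1=(s_k-1,t_k),\qquad z_2^k=(s_k-1,-t_k),\qquad \alpha_1^k=-\alpha_2^k=(0,-p_k).$$

The vector $\zeta_k=(s_k,p_k)$ satisfies $\zeta_0=(1,0)$ and $\zeta_{k+1}=\Theta\zeta_k+(\epsilon_{k+1},0)$, where

$$\Theta(s,p)=(s',p-t'),\qquad(s',t')=\operatorname{prox}_F(s,p).$$

Moreover, $Z(T)=\sqrt2\sum_{k<T}|p_{k+1}-p_k|$.

Since $\nabla F(s',t')=(s-s',p-t')$, monotonicity of $\nabla F$ shows that $\Theta$ is firmly nonexpansive. A fixed point satisfies $\nabla F(s,0)=(0,p)$. This forces $|s|\le\delta_j/\theta_j$ for all $j$, so $s=p=0$. Hence every orbit of $\Theta$ converges to $0$.

*The dynamics at scale $j$.* Write $\theta=\theta_j$, $r=r_j$ and $J(s,p)=(-p,s)$. Let $\Theta^\circ$ be the map obtained by replacing $F$ with $F^\circ(x)=\langle n_j,x\rangle^2/(2\theta^2)$. Take $\|\zeta\|\le r$ and put $x^\circ=\operatorname{prox}_{F^\circ}(\zeta)$. Then $\|x^\circ\|\le r$ and $|\langle n_j,x^\circ\rangle|\le\theta^2r$. At $x^\circ$:

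- the terms $\psi_i$ with $i<j$ vanish;
- the terms with $i>j$ have total size at most $\theta^2r/4$;
- $\psi_j$ differs from its linear counterpart by at most $\theta^2r$.

Therefore $\|\nabla F(x^\circ)-\nabla F^\circ(x^\circ)\|\le2\theta^2r$. Nonexpansiveness of $\operatorname{prox}_F$ gives $\|\Theta\zeta-\Theta^\circ\zeta\|\le2\theta^2r$.

A direct calculation gives $\zeta=(I+\theta J+\theta^2\Pi)\Theta^\circ\zeta$, where $\Pi$ projects onto the second coordinate. So for $\|\zeta\|\le r$,

$$\|\Theta\zeta\|\ge\|\zeta\|-4\theta^2r,\qquad\|\Theta\zeta-\zeta+\theta J\zeta\|\le5\theta^2r .\tag{26}$$

*Crossing scale $j$.* Consider an error-free orbit that starts outside the disk of radius $r$. If $\|\zeta\|>r$ and $\nu=\zeta/\|\zeta\|$, monotonicity of $\Theta$ and (26) give

$$\langle\Theta\zeta,\nu\rangle\ge\langle\Theta(r\nu),\nu\rangle\ge r-5\theta^2r .$$

Thus the orbit enters the disk with norm at least $r-5\theta^2r$. By (26), it then stays in the annulus $r/2\le\|\zeta\|\le r$ for $n=\lfloor\theta^{-2}/10\rfloor$ steps. At each of these steps,

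$$\langle J\zeta_k,\zeta_{k+1}-\zeta_k\rangle\le-\theta r^2/4+5\theta^2r^2\le-\theta r^2/5 .$$

The left side equals $(s_k+s_{k+1})(p_{k+1}-p_k)-(s_{k+1}p_{k+1}-s_kp_k)$. Summing gives $2r\sum|p_{k+1}-p_k|+r^2\ge n\theta r^2/5$. So each crossing contributes

$$\sum|p_{k+1}-p_k|\ge\frac{r_j}{120\,\theta_j}.\tag{27}$$

*Part 1.* Choose $\theta_j=r_j$ and use no errors. The orbit crosses all the annuli, which are disjoint. Each contributes at least $1/120$ by (27), so $Z(\infty)=\infty$.

*Part 2.* Choose $h_j>0$ recursively, so small that $r_j=2^{-j-2}\omega(h_j)$ and $\theta_j=(h_j/r_j)^{1/2}$ meet the conditions above and $\theta_j\le2^{-j}$. This is possible because $\omega(h)\to0$ and $h/\omega(h)\to0$. For $h=\|x-x'\|$, concavity and monotonicity of $\omega$ give

$$\|\nabla F(x)-\nabla F(x')\|\le4\sum_jr_j\min\{h/h_j,1\}\le\omega(h).$$

For each $j\ge j_0$ in turn, repeat the following $\lfloor2^{-j}/r_j\rfloor$ times. Wait until $\|\zeta_k\|<r_j$, inject $\epsilon_{k+1}=2r_j$, and let the orbit cross the $j$th annulus.

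The errors at scale $j$ have total size at most $C2^{-j}$. By (27), the deviation at that scale is at least $2^{-j-1}/(120\theta_j)\ge1/240$. Hence $\mathcal E(\infty)\le C2^{-j_0}$ and $Z(\infty)=\infty$. ∎

## F Proof of Theorem 6

*Part 1.* For neighbors $i,j$, we have $\|x_i^k-z_j^k\|\le\sqrt2\|Qx^k\|+\|e^k\|_W$. By (21), $Z_{ij}(T)\le C\sqrt\kappa(R+\mathcal E(T))\le U$.

*Part 2.* Let $i$ be a reliable neighbor of an unreliable agent $j$. Since $z_i^k=x_i^k$,

$$\|e^k_j\|\le\|z_j^k-x_i^k\|+\|z_i^k-x_j^k\|.$$

Without an alarm, this gives $\sum_{k\le T}\|e_j^k\|\le2U$. Hence $\mathcal E:=\mathcal E(T)\le\bar{\mathcal E}$.

We have $TQ\hat x_T=r^T-\sum_{k\le T}Qe^k$, and $\|r^T\|\le2R+\mathcal E$ by (20). Therefore $\|Q\hat x_T\|\le2(R+\mathcal E)/T$. Convexity gives

$$f(\hat x_T)-f(x^*)\ge-2c\langle r^*,Q\hat x_T\rangle\ge-4cR(R+\mathcal E)/T .$$

For the upper bound, let $w^\circ=(Px^*,0)$. By convexity and (6),

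$$f(x^{k+1})-f(x^*)\le-2c\langle v(w^k),\Gamma w^k-w^\circ\rangle\le c\big(\|w^k-w^\circ\|^2-\|\Gamma w^k-w^\circ\|^2\big).$$

Both $w^{k+1}$ and $\Gamma w^k$ lie within $2R+\mathcal E$ of $w^\circ$. Summing over $k<T$ and applying Jensen's inequality gives

$$f(\hat x_T)-f(x^*)\le\frac{c\big(R^2+2(2R+\mathcal E)\mathcal E\big)}T\le\frac{2c(R+\mathcal E)^2}{T}.$$

*Part 3.* By Part 2, the errors are summable. By (23), $w^k$ has finite length and $v(w^k)\to0$, so $w^k$ converges to a fixed point of $\Gamma$. The corresponding $x$ satisfies $Qx=0$ and, by (6), $\nabla f(x)\in\operatorname{range}Q$. It therefore consists of $D$ copies of a minimizer of (1). Finite length of the agents' paths is Theorem 3. ∎
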